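# Sparse Linear Bandits on Hidden Subsequences

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sparse linear bandit with adversarial action sets, small total regret does not prevent one stretch of time, or one group of users, from being served badly. We let the adversary secretly mark up to $m$ rounds, and ask for expected regret at most $\Gamma\sqrt m$ on them, for all $m$ at once. Suppose there are $d$ features, $S$ nonzero coefficients and at most $K$ arms per round, and let $k=\min\{K,d\}$. For polynomially long horizons, we show that the best possible $\Gamma$ is $(kSd)^{1/4}$ up to logarithmic factors. Existing confidence-set analyses give $\sqrt{Sd}$ at best, and we prove that no deterministic algorithm does better. Our algorithm draws its confidence radius from the geometric law that Jin, Jang and Cesa-Bianchi introduced for unknown sparsity, and does so even when $S$ is known. We also determine the Pareto frontier for unknown $S$ and the trade-off between $\Gamma$ and the total regret.

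## 1 Introduction

A linear bandit learner sees a set of feature vectors in each round, picks one, and observes a noisy linear function of it. When the parameter $\theta_*\in\mathbb R^d$ has $S$ nonzero coordinates, regret $\tilde O(\sqrt{SdT})$ is achievable over $T$ rounds [2]. With $K$ arms per round, SquareCB achieves $\tilde O(\sqrt{KST})$ [6]. Both results use the value of $S$. Jin, Jang and Cesa-Bianchi [10] removed this requirement with SparseLinUCB, which uses a squared confidence radius of order $2^i$ with probability of order $2^{-i}$ and has regret $\tilde O(S\sqrt{dT})$.

That algorithm has a property not discussed in [10]. Its exploration probabilities are not tuned to the horizon, so its analysis localizes. Suppose the adversary secretly marks $m$ rounds, such as one week of traffic or the visits of a group that the learner cannot identify. The expected regret of SparseLinUCB on those rounds is $\tilde O(S\sqrt{dm})$, whatever $m$ is.

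We call the best coefficient of $\sqrt m$ in such a guarantee the *local regret constant* $\Gamma_S$ of the algorithm. How small can $\Gamma_S$ be, and does the random radius matter for it?

**Main contributions.** Throughout, $k=\min\{K,d\}$, and $\tilde O$ hides logarithms of $d$, $K$ and $T$. Proofs are in the appendix.

- We give an algorithm, LocalElim, with one parameter $G$. It has $\Gamma_S=\tilde O(G+\sqrt{kSd}/G)$ for all $S$ simultaneously.
- Every algorithm satisfies $\Gamma_1\Gamma_S=\Omega(\sqrt{kSd})$, so LocalElim traces the whole Pareto frontier. For known $S$ the optimal constant is $\tilde\Theta((kSd)^{1/4})$. With two arms and constant sparsity this is $d^{1/4}$, although the optimal total regret depends only logarithmically on $d$.
- Total regret $G\sqrt T$ forces regret $\Omega(\sqrt{kSd\,|J|}/G)$ on some interval $J$. LocalElim attains this trade-off for all $\sqrt{kS}\le G\le(kSd)^{1/4}$.
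- Randomization is necessary. Deterministic algorithms have $\Gamma_S=\Omega(\sqrt{Sd})$. If they have sublinear regret at every sparsity level, then already $\Gamma_1=\Omega(d)$.

**Technical challenges.** Optimism with a valid radius pays $\sqrt S$ times the width of the played arm, which leads to $\sqrt{Sd}$. Our typical squared radius is only $\sqrt{kS/d}$, and intervals this narrow are often wrong. The repair sequences of Jin [9] provide a family of experts, one of which is right at any prescribed radius. However, a bandit master over these experts has regret of order $\sqrt T$, all of which might fall on the marked rounds.

We instead aggregate the experts' predictions so that the *squared* violations of our intervals have a sum that grows only logarithmically in $T$. We do this at every level of a hierarchy of radii. Level $i$ is sampled $2^i$ times less often but needs $2^i$ times fewer repairs, so all levels cost the same.

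The lower bound must make the learner test about $Sd$ arms in only $d$ dimensions. A transportation inequality lets us plant an arm that is close to the sparse parameter and yet independent of all past data. A projection then makes the resulting instance look like a 1-sparse one.

| Algorithm | Randomized | Needs $S$ | $\Gamma_S$, up to logarithms | Matching lower bound |
|---|---|---|---|---|
| OFUL [1] | no | no | $d$ | Theorem 3 (deterministic) |
| Abbasi-Yadkori et al. [2] | no | yes | $\sqrt{Sd}$ | Theorem 3 (deterministic) |
| SparseLinUCB [10], parameter $C$ | yes | no | $(C+S/C)\sqrt d$ | – |
| **LocalElim** | yes | yes | $(kSd)^{1/4}$ | Corollary 2 |
| **LocalElim**, parameter $G$ | yes | no | $G+\sqrt{kSd}/G$ | Corollary 2 |

*Table 1. The first three bounds are not stated in the cited papers. They follow by squaring the per-round bounds proved there, and they also hold for infinite action sets.*

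### 1.1 Additional related work

**Adaptive action sets.** The closest work is [9], which shows that the minimax total regret without sparsity is $\tilde\Theta(k^{1/4}\sqrt{dT})$. This implies the case $S=d$ of our lower bound for known sparsity. We take two ideas from it: repair sequences, and hiding a good arm among identically distributed decoys. We use layered elimination as in [3], and our aggregation rule is a form of defensive forecasting [17].

**Intervals and groups.** Regret of order $\sqrt{|J|}$ on all intervals is impossible in adversarial bandits [5]. Interval regret in nonstationary contextual bandits is studied in [12]. Guarantees for known groups under full information appear in [4], and the cost of exploration to a group is studied in [16]. Uniform-PAC bounds [8] control the realized regret of every subsequence, at the dense rate.

**Model selection.** Pareto frontiers for total regret appear in [13, 18]. Our lower bounds use time blocks as in [5, 6], and an adversary who cuts exploration short as in [13].

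## 2 Problem definition

Fix $d,K\ge2$, a horizon $T$, and $\theta_*\in\mathbb R^d$ with $\|\theta_*\|\le1$. In each round $t=1,\dots,T$:

1. The adversary chooses a nonempty list $\mathcal A_t$ of at most $K$ vectors in the unit ball, and a mark $J_t\in\{0,1\}$.
2. The learner sees $\mathcal A_t$ and chooses an entry $A_t$. It never sees the marks.
3. The learner observes $X_t=\langle A_t,\theta_*\rangle+\varepsilon_t$, where $\varepsilon_t$ is 1-subgaussian conditionally on everything before it.

As in [9], the adversary may use $\theta_*$, past actions and rewards, and private randomness. An instance is *$S$-sparse* if $\|\theta_*\|_0\le S$, where $S\in[d]$.

Let $r_t=\max_{a\in\mathcal A_t}\langle a-A_t,\theta_*\rangle$, $R_T=\sum_tr_t$ and $R_J=\sum_tJ_tr_t$. The local regret constant of an algorithm is the smallest $\Gamma_S\ge1$ such that
$$\mathbb E[R_J]\le\Gamma_S\sqrt m$$
for every $m$ and every $S$-sparse instance that marks at most $m$ rounds.

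Write $\mathbb E_t$ for expectation given everything up to the end of step 1 of round $t$, and let $\bar r_t=\mathbb E_t[r_t]$. By Cauchy–Schwarz,
$$\mathbb E[R_J]=\mathbb E\sum_tJ_t\bar r_t\le\Big(m\,\mathbb E\sum_t\bar r_t^2\Big)^{1/2}.\tag{1}$$

### 2.1 Online regression and repairs

We use the online to confidence set conversion of [2], with exponential weights under a sparsity prior in the spirit of [7]. Let
$$\mathcal N=\{u\in(dT)^{-1}\mathbb Z^d:\|u\|\le1\},\qquad\pi_0(u)=\tfrac12(4d^2T)^{-\|u\|_0}.$$
The total mass of $\pi_0$ is at most $\frac12(1+\frac1{2d})^d\le1$. Rounding $\theta_*$ toward zero gives $u_*\in\mathcal N$ with $\|u_*\|_0\le S$ and $\|u_*-\theta_*\|^2\le1/(dT^2)$.

Let $\hat X_t$ be the weighted mean of $\langle A_t,u\rangle$ over $u\in\mathcal N$, with weights $\pi_0(u)\exp(-\frac14\sum_{s<t}(X_s-\langle A_s,u\rangle)^2)$. Define
$$F_t(\theta)=\|\theta\|^2+\sum_{s\le t}(\hat X_s-\langle A_s,\theta\rangle)^2,\qquad V_t=I+\sum_{s\le t}A_sA_s^\top .$$
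Let $\hat\theta_t$ minimize $F_t$, and let $w_t(a)=\|a\|_{V_{t-1}^{-1}}$ be the *width* of $a$. With $B=F_T(\theta_*)\le5T$, we have $\|\hat\theta_t-\theta_*\|_{V_t}^2\le F_t(\theta_*)\le B$.

**Lemma 1.** On every $S$-sparse instance, $\mathbb E[B]\le32S\log(4dT)$ and $\mathbb P(B>64d\log(4dT))\le1/T$.

An *expert* $\xi$ outputs a vector $\theta_t^\xi$ after seeing $\mathcal A_t$. It is *$\alpha$-accurate* on a trajectory if
$$|\langle a,\theta_t^\xi-\theta_*\rangle|\le\sqrt\alpha\,w_t(a)\qquad\text{for all }t\text{ and all }a\in\mathcal A_t.$$
Since $V_{t-1}\preceq TI$, the constant expert $u_*$ is $\alpha$-accurate whenever $\alpha\ge1/d$.

Following [9], a *repair sequence* $\xi$ is a finite list of triples $(s,j,\chi)\in[T]\times[K]\times\{\pm1\}$. At squared radius $\alpha$ it defines the expert
$$\theta_t^\xi=\hat\theta_{t-1}+V_{t-1}^{-1}\sum_{(s,j,\chi)\in\xi,\ s\le t}\frac{\chi\sqrt\alpha\,a_{s,j}}{w_s(a_{s,j})}.$$
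Here $a_{s,j}$ is the $j$-th entry of $\mathcal A_s$, and terms with a missing or zero entry are dropped. The next lemma shows that the function $F_t$ makes the number of repairs scale with $S$ instead of $d$.

**Lemma 2.** On every trajectory and for every $\alpha>0$, some repair sequence of length at most $B/\alpha$ is $\alpha$-accurate.

## 3 A multi-level elimination algorithm

Fix $G\in[1,d]$ and set
$$\alpha_i=\frac{2^iG^2}d,\qquad\beta_i=\frac{2^iG}{\sqrt T},\qquad c_{t,i}(a)=2\sqrt{\alpha_i}\,w_t(a)+\beta_i.$$
Let $n$ be the least integer with $\alpha_n\ge64d\log(4dT)$. Put $q_i=2^{-i}$ for $1\le i<n$ and $q_n=2^{1-n}$.

Each level $i\in[n]$ has its own experts: the repair sequences of length at most $5dT$ at squared radius $\alpha_i$, and the constant experts $u\in\mathcal N$. Their weights $\omega_i(\xi)$ start from a prior $\pi$ of total mass at most one:

- the empty sequence has weight $1-2^{-n}$;
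- each sequence of length $j\ge1$ has weight $2^{-n-1}(4KT)^{-j}$;
- each $u\in\mathcal N$ has weight $2^{-n-1}\pi_0(u)$.

**Prediction at one level.** In round $t$, level $i$ receives a list $P_i\subseteq\mathcal A_t$. Let $f^\xi(a)$ be $\langle a,\theta_t^\xi\rangle$ clipped to $[-1,1]$. Define
$$v^\xi(g)=\max_{a\in P_i}\big(|\langle a,g\rangle-f^\xi(a)|-\sqrt{\alpha_i}\,w_t(a)\big)_+,\qquad g_i\in\arg\min_{\|g\|\le1}\sum_\xi\omega_i(\xi)\,v^\xi(g)^2.\tag{2}$$
Each $v^\xi$ is convex and nonnegative. By first-order optimality, there are subgradients $y^\xi\in\partial v^\xi(g_i)$ such that the vectors $b^\xi=-v^\xi(g_i)\,y^\xi$ satisfy
$$\sum_\xi\omega_i(\xi)\langle b^\xi,\theta-g_i\rangle\le0\qquad\text{whenever }\|\theta\|\le1.\tag{3}$$
By the Kiefer–Wolfowitz theorem [11, Theorem 21.1], there is a distribution $\lambda_i$ on $P_i$ whose second moment matrix $M_i$ satisfies $a^\top M_i^+a\le k$ for all $a\in P_i$. Here $M_i^+$ is the pseudoinverse.

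> **Algorithm 1: LocalElim.** In each round $t$:
>
> 1. Set $P_{n+1}=\mathcal A_t$ and $g_{n+1}=\hat\theta_{t-1}$.
> 2. For $i=n,\dots,1$, let $P_i$ consist of those $a\in P_{i+1}$ with
> $$\langle a,g_{i+1}\rangle+c_{t,i+1}(a)\ge\max_{a'\in P_{i+1}}\big(\langle a',g_{i+1}\rangle-c_{t,i+1}(a')\big),$$
> and compute $g_i$ by (2).
> 3. Draw a level $i$ with probability $q_i$, and toss a fair coin.
> 4. On heads, play an arm of largest width in $P_i$.
> 5. On tails, play $A_t\sim\lambda_i$. For each expert of level $i$, set $x^\xi=\langle b^\xi,M_i^+A_t\rangle/(32k)$ and multiply $\omega_i(\xi)$ by
> $$\exp\big(x^\xi(X_t-\langle A_t,g_i\rangle)-\tfrac92(x^\xi)^2\big).$$
> 6. In both cases, compute $\hat X_t$, $V_t$ and $\hat\theta_t$.

Let $D_{t,i}=\max_{a\in P_i}\big(|\langle a,g_i-\theta_*\rangle|-2\sqrt{\alpha_i}\,w_t(a)\big)_+$ be the violation of level $i$ in round $t$.

**Lemma 3.** Let $\xi_*$ be an expert of level $i$ that may depend on the whole trajectory and is almost surely $\alpha_i$-accurate. Then
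$$\mathbb E\sum_tD_{t,i}^2\le\frac{256k}{q_i}\,\mathbb E\log\frac1{\pi(\xi_*)}.$$

Our main upper bound follows. Write $\Lambda=\log(dKT)$.

**Theorem 1.** For every $S\in[d]$ and every $S$-sparse instance, LocalElim satisfies
$$\mathbb E\sum_t\bar r_t^2=O\Big(\Lambda^4\Big(G^2+\frac{kSd}{G^2}\Big)\Big),\qquad\mathbb E[R_T]=O\Big(\Lambda^2\Big(G+\frac{kS}G\Big)\sqrt T\Big).$$
In particular, $\Gamma_S=O\big(\Lambda^2(G+\sqrt{kSd}/G)\big)$.

**Corollary 1.** If $S$ is known, $G=(kSd)^{1/4}$ gives $\Gamma_S=\tilde O((kSd)^{1/4})$. Without knowledge of $S$, the choice $G=(kd)^{1/4}$ gives $\Gamma_S=\tilde O((kd)^{1/4}\sqrt S)$ for all $S$.

## 4 Lower bounds

All instances in this section have standard Gaussian noise, and $c>0$ is a small universal constant. The first result concerns intervals fixed in advance.

**Theorem 2.** Let $d\ge512$, $2\le S\le d$, $T\ge(Sd)^2$ and $1\le G\le c\sqrt{kSd}$. Suppose an algorithm has $\mathbb E[R_T]\le G\sqrt T$ on all 1-sparse instances. Then there are an $S$-sparse instance and a fixed nonempty interval $J$ with
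$$\mathbb E[R_J]\ge c\,\frac{\sqrt{kSd}}G\sqrt{|J|}.$$

**Corollary 2.** Let $d\ge512$ and $T\ge d^4$. Every algorithm satisfies $\Gamma_1\Gamma_S=\Omega(\sqrt{kSd})$ for all $S\in[d]$. Consequently:

1. the smallest achievable $\Gamma_S$ is $\tilde\Theta((kSd)^{1/4})$;
2. for every algorithm there is a $G$ for which the local regret constants of LocalElim are at most $O(\Lambda^2)$ times those of that algorithm, at all sparsity levels simultaneously.

**Remark.** Suppose $kS\le d$. An algorithm with the SquareCB rate $\tilde O(\sqrt{kST})$ must have regret $\tilde\Omega(\sqrt{d|J|})$ on some interval. As $G$ rises from $\sqrt{kS}$ to $(kSd)^{1/4}$, LocalElim has total regret $\tilde O(G\sqrt T)$ and local constant $\tilde O(\sqrt{kSd}/G)$. By Theorem 2, the second cannot be improved given the first.

**Deterministic algorithms.** An algorithm is deterministic if $A_t$ is a function of its observations.

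**Theorem 3.** Let $d\ge512$, $2\le S\le d$ and $T\ge(Sd)^2$. Every deterministic algorithm has $\Gamma_S\ge c\sqrt{Sd}$. If its expected total regret is below $cT/(Sd)$ on all $S$-sparse instances, then also $\Gamma_1\ge c\sqrt{Sd}$.

Taking $S=d$, a deterministic algorithm that works at all sparsity levels has no better local constant than OFUL, up to logarithms, even on 1-sparse instances with two arms.

**Oblivious adversaries.** When $kS\le d$, the rate for known sparsity does not depend on the adversary being adaptive.

**Theorem 4.** Let $S\in[d]$ and $T\ge d^3$. Every algorithm has $\Gamma_S\ge c\min\{(kSd)^{1/4},\sqrt d\}$, even if action sets and marks must be fixed before the first round.

Theorems 2 and 3 come from the following dichotomy. Given $d\ge512$ and $2\le S\le d$, put
$$s=S-1,\quad d'=s\Big\lfloor\frac{d-1}s\Big\rfloor,\quad h=\min\Big\{K-1,\Big\lfloor\frac{d'}{256}\Big\rfloor\Big\},\quad N=\Big\lfloor\frac{sd'}h\Big\rfloor,\quad L=\Big\lfloor\frac TN\Big\rfloor.$$
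Then $d'\ge d/2$, $h\ge k/1024$ and $Sd/8\le Nh\le Sd$.

**Lemma 4.** Let $\tau\ge1$ be an integer with $L\ge2\tau$, and let $\Delta=1/(256\sqrt\tau)$. There is a 1-sparse instance in which every suboptimal arm has gap $\Delta$ and at most $\tau Nh$ suboptimal pulls are possible, such that every algorithm satisfies at least one of the following.

- (a) On this instance it makes at least $\tau Nh/2$ suboptimal pulls in expectation.
- (b) On some $S$-sparse instance, its expected regret on a fixed interval of length $L$ is at least $\Delta L/8$.

**An instance-dependent consequence.** Take $S=d$ and $T\ge2\tau d^2$. An algorithm whose worst-case regret is below $\Delta T/(16d^2)$ must satisfy (a). It therefore has regret $\Omega(d^2/\Delta)$ on a 1-sparse instance with gap $\Delta$. For the adversaries considered here, the term $d^2/\Delta$ in [10] cannot be removed, which answers the second open problem of that paper.

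## 5 Limitations and open problems

LocalElim enumerates exponentially many experts, so the upper bound is statistical and we report no experiments. We treat $\log K$ as a logarithmic factor, so our bounds need not be tight for exponentially large action sets.

The adversary of Lemma 4 uses past rewards. This is allowed in [9] and tolerated by the analysis of SparseLinUCB, but the definition in [10] mentions only past actions. Theorem 4 holds under either definition.

Three questions remain open:

1. What is the frontier for unknown $S$ when the adversary cannot see rewards?
2. Theorem 3 uses adaptively chosen marks. Can a deterministic algorithm attain $(kSd)^{1/4}$ on intervals alone?
3. Which local regret constants are attainable in polynomial time?

## Appendix A. Notation and standard facts

We write $\|\cdot\|_F$ for the Frobenius norm, $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for total variation distance. We use three standard results.

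- *Elliptical potential* [11, Lemma 19.4]: $\sum_tw_t(A_t)^2\le2d\log(1+T/d)$.
- *Pinsker's inequality*: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- *Marton's inequality* [14]: let $\nu$ be a product of $s$ distributions on finite sets, and let $\nu'$ be any distribution on the product space. Under some coupling of $\nu'$ and $\nu$, the expected number of differing factors is at most $\sqrt{s\,\mathrm{KL}(\nu'\|\nu)/2}$.

## Appendix B. Analysis of LocalElim

**Proof of Theorem 1.** Note that $n=O(\Lambda)$ and $2^{-i}\le q_i\le2^{1-i}$. Fix a round $t$. Write $\mu(a)=\langle a,\theta_*\rangle$ and
$$W_{t,i}=\max_{a\in P_i}w_t(a),\qquad E_{t,i}=\max_{a\in P_i}\big(|\langle a,g_i\rangle-\mu(a)|-c_{t,i}(a)\big)_+.$$
For $i\le n$,
$$E_{t,i}=(D_{t,i}-\beta_i)_+\le\min\{D_{t,i},\,D_{t,i}^2/\beta_i\}.\tag{4}$$
On the event $\mathcal E_t=\{F_{t-1}(\theta_*)\le\alpha_n\}$ we have $E_{t,n+1}=0$. This event is determined before round $t$, and $\mathbb P(\mathcal E_t^c)\le1/T$ by Lemma 1.

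**Regret in one round.** The arm of $P_{i+1}$ with the largest lower confidence bound belongs to $P_i$. Any eliminated arm has its upper confidence bound below that value. Hence
$$\max_{P_{i+1}}\mu-\max_{P_i}\mu\le2E_{t,i+1}.$$
For $a,a'\in P_i$, the level-$(i+1)$ upper bound of $a$ is at least the lower bound of $a'$. Hence
$$\mu(a')-\mu(a)\le2c_{t,i+1}(a)+2c_{t,i+1}(a')+2E_{t,i+1}\le12\sqrt{\alpha_i}\,W_{t,i}+8\beta_i+2E_{t,i+1}.$$
Telescoping the first inequality, adding the second, and averaging over the level drawn gives
$$\bar r_t\le H_t+4\sum_{i\le n}E_{t,i}+2\cdot\mathbf 1\{\mathcal E_t^c\},\qquad H_t=\sum_{i\le n}q_i\big(12\sqrt{\alpha_i}\,W_{t,i}+8\beta_i\big).\tag{5}$$

**Bounding the exploration term.** Step 4 of the algorithm ensures $\sum_iq_iW_{t,i}^2\le2\,\mathbb E_t[w_t(A_t)^2]$. By Cauchy–Schwarz,
$$\Big(\sum_iq_i\sqrt{\alpha_i}\,W_{t,i}\Big)^2\le\Big(\sum_iq_i\alpha_i\Big)\sum_iq_iW_{t,i}^2\le\frac{4nG^2}d\,\mathbb E_t[w_t(A_t)^2].$$
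Also $\sum_iq_i\beta_i\le2nG/\sqrt T$. The elliptical potential bound now gives
$$\mathbb E\sum_tH_t^2=O(\Lambda^2G^2).\tag{6}$$

**Bounding the violations.** First apply Lemma 3 to the repair sequence $\xi_*$ of Lemma 2. Its length is at most $B/\alpha_i\le5dT$. Whether or not it is empty,
$$\log\frac1{\pi(\xi_*)}\le2^{1-n}+\frac B{\alpha_i}\log(2^{n+3}KT).$$
Since $q_i\ge2^{-n}$ and $q_i\alpha_i\ge G^2/d$, Lemma 1 gives
$$\mathbb E\sum_tD_{t,i}^2=O\big(k+\Lambda^2kSd/G^2\big).\tag{7}$$
Next apply Lemma 3 to the constant expert $u_*$. This gives
$$\mathbb E\sum_tD_{t,i}^2=O(2^ikS\Lambda).\tag{8}$$

**Conclusion.** Square (5), sum over $t$, and use (4), (6) and (7). Since $k\le\sqrt{kSd}\le G^2+kSd/G^2$, the first bound follows, and (1) turns it into the bound on $\Gamma_S$.

For the total regret, sum (5) directly. By (6), $\mathbb E\sum_tH_t=O(\Lambda G\sqrt T)$. By (4) and (8), each of the $n$ levels has $\mathbb E\sum_tE_{t,i}=O(\Lambda kS\sqrt T/G)$. ∎

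## Appendix C. Analysis of the lower bounds

**Proof of Theorem 2.** Let $\tau_0=(1024\,G/(Nh))^2\,T\ge1$ and $\tau=\lceil\tau_0\rceil\le2\tau_0$. Since $L\ge T/(2N)$,
$$\frac L\tau\ge\frac{Nh^2}{2^{22}G^2}\ge\frac{kSd}{2^{35}G^2}.$$
This is at least 2 when $c\le2^{-18}$, so Lemma 4 applies. Alternative (a) would give total regret at least $\Delta\tau Nh/2=\sqrt\tau Nh/512\ge2G\sqrt T$, contrary to the hypothesis. So (b) holds, and the regret on the interval is at least
$$\frac{\Delta L}8=\frac{\sqrt{L/\tau}}{2048}\sqrt L\ge2^{-29}\,\frac{\sqrt{kSd}}G\sqrt L.\qquad∎$$

**Proof of Corollary 2.** For $S\ge2$, apply Theorem 2 with $G=\Gamma_1$. If $\Gamma_1>c\sqrt{kSd}$, the product bound is immediate. For $S=1$, use Theorem 4. Part 1 then follows from $\Gamma_1\le\Gamma_S$ and Corollary 1. For part 2, take $G=\min\{\Gamma_1,d\}$ in Theorem 1. ∎

**Proof of Theorem 3.** Apply Lemma 4 with $\tau=1$. Under (a), the adversary computes $A_t$ in advance and marks exactly the rounds in which it is suboptimal. There are at most $Nh$ marks and $\mathbb E[R_J]\ge Nh/512$. Hence $\Gamma_S\ge\Gamma_1\ge\sqrt{Nh}/512$.

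Under (b), $\Gamma_S\ge\sqrt L/2048$, and the total regret on some $S$-sparse instance is at least $L/2048$. Both claims follow because $Nh\ge Sd/8$ and $L\ge T/(2Sd)\ge Sd/2$. ∎

**Proof of Theorem 4.** This proof does not use the parameters of Lemma 4. Let $\Gamma\ge1$ be the local regret constant over the $S$-sparse instances allowed in the statement. We may assume $\Gamma^2\le2^{-17}kd$, as otherwise the claim holds. Put
$$s=\min\{S,\lfloor d/k\rfloor\},\quad p=\Big\lfloor\frac d{sk}\Big\rfloor,\quad Q=(k-1)p,\quad L=\Big\lfloor\frac T{sp}\Big\rfloor,\quad\Delta=\frac d{256\,\Gamma\sqrt T}.$$
Then $s(Q+1)\le d$, $sQ\ge d/4$ and $L\ge kT/(2d)$. Hence $\Delta^2L\ge2^{-17}kd/\Gamma^2\ge1$.

Use coordinates $(\ell,j)$ with $\ell\in[s]$ and $0\le j\le Q$. Independently for each $\ell$, let $j_\ell=0$ with probability $1/2$, and otherwise let $j_\ell$ be uniform on $[Q]$. Set $\theta_*=\Delta\sqrt{Q+1}\sum_\ell e_{\ell,j_\ell}$. Its norm is at most one because $T\ge d^3$. For $j\ge1$, the unit vector
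$$a_{\ell,j}=\frac1{\sqrt{Q+1}}\Big(2e_{\ell,j}-\sum_{j'=0}^Qe_{\ell,j'}\Big)$$
has mean $\Delta$ if $j=j_\ell$, and mean $-\Delta$ otherwise.

For each $\ell$, split these arms into $p$ lists of size $k-1$. Offer each list, together with the zero arm, for one block of $L$ rounds. Offer only the zero arm in leftover rounds. Mark the blocks containing an arm of positive mean, so at most $sL$ rounds are marked.

Let $\mathbb P_{\ell,j}$ be the law of the learner's trajectory given $j_\ell=j$, and let $T_{\ell,j}$ count the pulls of $a_{\ell,j}$. The expected total regret is at most $\Gamma\sqrt T$ and at least $\frac\Delta2\sum_{\ell,j}\mathbb E_{\ell,0}[T_{\ell,j}]$. So at least half of the $sQ$ pairs satisfy
$$\mathbb E_{\ell,0}[T_{\ell,j}]\le\frac{4\Gamma\sqrt T}{\Delta sQ}\le\frac1{16\Delta^2}.$$

Fix such a pair. Changing $j_\ell$ from $0$ to $j$ changes only the mean of $a_{\ell,j}$. The chain rule and convexity give
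$$\mathrm{KL}(\mathbb P_{\ell,0}\|\mathbb P_{\ell,j})\le2\Delta^2\,\mathbb E_{\ell,0}[T_{\ell,j}]\le1/8.$$
By the inequalities of Markov and Pinsker, $\mathbb P_{\ell,j}(T_{\ell,j}>L/2)\le1/8+1/4$. Under $\mathbb P_{\ell,j}$, the expected regret in the block of $a_{\ell,j}$ is therefore at least $\Delta L/4$.

Each event $\{j_\ell=j\}$ has probability $1/(2Q)$. Summing over these pairs gives $\Gamma\sqrt{sL}\ge s\Delta L/16$. Hence $\Gamma^4\ge2^{-25}skd$, and $sk\ge\min\{Sk,d/2\}$. ∎

## Appendix D. Supporting lemmas

**Proof of Lemma 1.** Let $e_t(u)=\langle A_t,u-\theta_*\rangle\in[-2,2]$ and
$$U_t=\sum_u\pi_0(u)\exp\sum_{s\le t}\Big(\frac{\varepsilon_se_s(u)}2-\frac{e_s(u)^2}4\Big).$$
The summands of $U_{t-1}$ are proportional to the weights defining $\hat X_t$. Averaging over $\varepsilon_t$ multiplies each summand by at most $\exp(-e_t(u)^2/8)\le1-e_t(u)^2/16$. By Jensen's inequality, the conditional mean of $U_t/U_{t-1}$ is at most $\exp(-(\hat X_t-\langle A_t,\theta_*\rangle)^2/16)$. Hence $\mathbb E[U_Te^{B/16}]\le e^{1/16}$.

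Keeping only the summand $u_*$, and using $e_t(u_*)^2\le1/T$, gives $\mathbb E[1/U_T]\le e^{3/8}/\pi_0(u_*)$. By Cauchy–Schwarz,
$$\big(\mathbb E\,e^{B/32}\big)^2\le2e^{7/16}(4d^2T)^S\le(4dT)^{2S}.$$
The two claims follow from the inequalities of Jensen and Markov. ∎

**Proof of Lemma 2.** Fix the trajectory and define
$$\Phi(t,z)=\min_\theta\big\{F_{t-1}(\theta)-2\langle z,\theta-\theta_*\rangle\big\}.$$
The minimizer is $\theta_z=\hat\theta_{t-1}+V_{t-1}^{-1}z$. The function $\Phi$ is nondecreasing in $t$, and $\Phi(1,0)=0$. Substituting $\theta=\theta_*$ shows that $\Phi\le B$. Completing the square gives
$$\Phi(t,z+y)-\Phi(t,z)=2\langle y,\theta_*-\theta_z\rangle-\|y\|^2_{V_{t-1}^{-1}}.$$

Start from $z=0$ and go through the rounds in order. While some $a\in\mathcal A_t$ and some sign $\chi$ satisfy $\chi\langle a,\theta_*-\theta_z\rangle>\sqrt\alpha\,w_t(a)$, record the corresponding repair and add $y=\chi\sqrt\alpha\,a/w_t(a)$ to $z$. Each repair raises $\Phi$ by more than $2\alpha-\alpha=\alpha$. So there are at most $B/\alpha$ repairs, and the resulting expert is $\alpha$-accurate. ∎

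**Proof of Lemma 3.** Let $Z_t^\xi$ be the logarithm of the factor applied to $\omega_i(\xi)$ in round $t$. It is zero unless level $i$ is updated, which has conditional probability $q_i/2$.

Consider an update. Write $v=v^\xi(g_i)\le2$, $x=x^\xi$ and $\delta=\langle A_t,\theta_*-g_i\rangle\in[-2,2]$. Every subgradient of $v^\xi$ lies in the convex hull of $\pm P_i$. Hence $b^\xi$ is in the span of $P_i$, which is the range of $M_i$, and $\|b^\xi\|_{M_i^+}\le v\sqrt k$. With expectations over $A_t\sim\lambda_i$,
$$|x|\le\frac1{16},\qquad\mathbb E[x^2]\le\frac{v^2}{1024k},\qquad\mathbb E[x\delta]=\frac{\langle b^\xi,\theta_*-g_i\rangle}{32k}.\tag{9}$$

For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$ and $e^z\le1+z+z^2$. Averaging over the noise therefore gives
$$\mathbb E_\varepsilon\big[e^{Z_t^\xi}\big]\le e^{x\delta-4x^2}\le1+x\delta,\qquad\mathbb E_\varepsilon\big[e^{-Z_t^\xi}\big]\le e^{-x\delta+5x^2}\le1-x\delta+11x^2.\tag{10}$$
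By (3), (9) and the first part of (10), the total weight of level $i$ is a supermartingale. So
$$U=\sum_\xi\pi(\xi)\exp\sum_tZ_t^\xi\quad\text{satisfies}\quad\mathbb E[U]\le1.$$

Write $v_t^\xi$ for the function $v^\xi$ of round $t$, and $g_{t,i}$ for that round's prediction. Both are determined before the level is drawn. If $v_t^\xi(\theta_*)=0$, the subgradient inequality gives $\langle b^\xi,\theta_*-g_{t,i}\rangle\ge v^2$. In that case (9) and the second part of (10) give $\mathbb E_t[e^{-Z_t^\xi}]\le1-q_iv^2/(128k)$. So
$$U'=\sum_\xi\pi(\xi)\prod_t\mathbf 1\{v_t^\xi(\theta_*)=0\}\exp\Big(-Z_t^\xi+\frac{q_i\,v_t^\xi(g_{t,i})^2}{128k}\Big)\quad\text{satisfies}\quad\mathbb E[U']\le1.$$

Clipping preserves accuracy, so $v_t^{\xi_*}(\theta_*)=0$ for all $t$. By the triangle inequality, $D_{t,i}\le v_t^{\xi_*}(g_{t,i})$. Keeping only the summand $\xi_*$ in both $U$ and $U'$,
$$\pi(\xi_*)^2\exp\Big(\frac{q_i}{128k}\sum_tD_{t,i}^2\Big)\le UU'.$$
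Take logarithms and expectations. By Jensen's inequality, $\mathbb E\log U\le0$ and $\mathbb E\log U'\le0$, which proves the lemma. ∎

**Proof of Lemma 4.** Let $\sigma=1/64$. Split the coordinates of $\mathbb R^{d'}$ into $s$ equal groups. Let $\nu$ be the law of the unit vector that has, independently in each group, one uniformly placed entry $\pm1/\sqrt s$ with a uniform sign. For $u\sim\nu$ and $\|x\|\le1$,
$$\mathbb E[uu^\top]=\frac I{d'},\qquad\mathbb E\langle u,x\rangle^4\le\frac3{d'^2}+\frac{\sum_lx_l^4}{sd'}\le\frac4{sd'}.\tag{11}$$

**The instances.** We work in $\mathbb R\times\mathbb R^{d'}$, padded with zeros. The parameter is $\theta_*=\Delta(1,4\phi)$, where $\phi=0$ or $\phi$ is in the support of $\nu$. The safe arm $(1,0)$ has mean $\Delta$ and is always offered. There are $N$ blocks of $L$ rounds, and leftover rounds offer only the safe arm.

At the start of block $b$, the adversary draws independent $u_{b,1},\dots,u_{b,h}\sim\nu$. It offers the *candidates* $(0,\Pi_bu_{b,j})$, where the projection $\Pi_b$ is defined below. A candidate is withdrawn after $\tau$ pulls or at the end of the block. The adversary then privately samples any missing rewards, so that each candidate has exactly $\tau$ of them. Their sum divided by $\sqrt\tau$ is
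$$Y_{b,j}=\sigma\langle u_{b,j},\Pi_b\phi\rangle+\text{independent standard Gaussian noise}.$$

Put $\mathcal D_b=(u_{b,j},Y_{b,j})_{j\le h}$. Let $\mathbb P_\phi$ be the law of $(\mathcal D_b)_b$, and let $\mathbb Q$ be the joint law of $\phi\sim\nu$ and these data. Recursively, let $\bar\phi_b=\mathbb E_{\mathbb Q}[\phi\mid\mathcal D_{<b}]$, and let $\Pi_b$ project onto the orthogonal complement of $\bar\phi_b$. The adversary uses this same function of $\mathcal D_{<b}$ for every $\phi$, including $\phi=0$. The case $\phi=0$ is the 1-sparse instance of the lemma.

Equivalently, the $\tau$ rewards of each candidate are drawn at the start of its block and revealed on demand. The law of a Gaussian sample given its sum does not depend on its mean. So the learner's trajectory through block $b$ is a randomized function of $\mathcal D_{\le b}$, and this function is the same in every instance below.

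**Step 1: the data say little about $\phi$.** By (11), the mutual information under $\mathbb Q$ satisfies
$$I(\phi;\mathcal D_{<b})\le\mathbb E_{\phi\sim\nu}\mathrm{KL}(\mathbb P_\phi\|\mathbb P_0)\le\frac{\sigma^2Nh}{2d'}\le\frac{\sigma^2s}2.$$
For each value of $\mathcal D_{<b}$, couple the posterior of $\phi$ with $\nu$ by Marton's inequality. This produces a vector $\tilde u\sim\nu$ that is independent of $\mathcal D_{<b}$. By Jensen's inequality, it differs from $\phi$ in at most $\sigma s/2$ groups on average. Each differing group lowers $\langle\tilde u,\phi\rangle$ by at most $2/s$, so
$$\mathbb E[1-\langle\tilde u,\phi\rangle]\le\sigma.\tag{12}$$

**Step 2: the mixture resembles $\phi=0$.** Work under $\mathbb Q$ and condition on $\mathcal D_{<b}$. The vector $\psi=\Pi_b\phi$ has mean zero and norm at most one. Let $\Sigma_b$ be its covariance, let $\psi'$ be an independent copy, and put $\rho=\langle\psi,\psi'\rangle$. Then $\mathbb E[\rho]=0$ and $\mathbb E[\rho^2]=\|\Sigma_b\|_F^2$.

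Let $\kappa_b$ be the relative entropy of the conditional law of $\mathcal D_b$ under $\mathbb Q$ with respect to that under $\mathbb P_0$. It is at most the logarithm of the second moment of the likelihood ratio. Using (11), and $e^z\le1+z+z^2$ for $|z|\le1$,
$$\begin{aligned}\kappa_b&\le\log\mathbb E_{\psi,\psi'}\Big(\mathbb E_{u\sim\nu}\,e^{\sigma^2\langle u,\psi\rangle\langle u,\psi'\rangle}\Big)^h\\&\le\log\mathbb E\exp\Big(\frac{\sigma^2h\rho}{d'}+\frac{4\sigma^4h}{sd'}\Big)\le\frac{\sigma^4h^2}{d'^2}\|\Sigma_b\|_F^2+\frac{4\sigma^4h}{sd'}.\end{aligned}\tag{13}$$

We control $\|\Sigma_b\|_F$ by the progress of the posterior mean, in the spirit of the pinning lemma [15]. Let $\zeta=\Sigma_b\sum_jY_{b,j}u_{b,j}$, which lies in the range of $\Pi_b$. Given $\psi$, the vectors $Y_{b,j}u_{b,j}$ are independent with mean $\sigma\psi/d'$. Still conditioning on $\mathcal D_{<b}$, we obtain
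$$\mathbb E\langle\bar\phi_{b+1}-\bar\phi_b,\zeta\rangle=\mathbb E\langle\psi,\zeta\rangle=\frac{\sigma h}{d'}\|\Sigma_b\|_F^2,$$
$$\mathbb E\|\zeta\|^2\le\Big(\frac{(1+\sigma^2)h}{d'}+\frac{\sigma^2h^2}{d'^2}\Big)\|\Sigma_b\|_F^2\le\frac{2h}{d'}\|\Sigma_b\|_F^2.$$
By Cauchy–Schwarz, $\mathbb E\|\bar\phi_{b+1}-\bar\phi_b\|^2\ge\sigma^2h\|\Sigma_b\|_F^2/(2d')$.

Now remove the conditioning. The martingale $(\bar\phi_b)$ stays in the unit ball, so its expected squared increments sum to at most one. Hence $\sum_b\mathbb E\|\Sigma_b\|_F^2\le2d'/(\sigma^2h)$, and (13) gives
$$\sum_b\mathbb E_{\mathbb Q}[\kappa_b]\le\frac{2\sigma^2h}{d'}+4\sigma^4\le\sigma^2.\tag{14}$$

**Step 3: planting a good arm.** Suppose (a) fails. Then, when $\phi=0$, some fixed candidate $(b,j)$ is pulled fewer than $\tau$ times with probability at least $1/2$.

Define $\mathbb Q'$ like $\mathbb Q$, except that $u_{b,j}$ is the vector $\tilde u$ of Step 1. The adversary can sample it from its conditional law given $(\phi,\mathcal D_{<b})$. After block $b$ it offers only the safe arm.

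Under $\mathbb Q'$, the vectors $u_{b,1},\dots,u_{b,h}$ are still i.i.d. with law $\nu$ and independent of $\mathcal D_{<b}$. Those with index $l\ne j$ are independent of $(\phi,\mathcal D_{<b})$. By the chain rule, convexity and (14), the relative entropy of the law of $\mathcal D_{\le b}$ under $\mathbb Q'$ with respect to that under $\mathbb P_0$ is at most
$$\sigma^2+\frac{\sigma^2}2\sum_l\mathbb E\langle u_{b,l},\Pi_b\phi\rangle^2\le\sigma^2+\frac{\sigma^2}2\Big(1+\frac h{d'}\Big)\le2\sigma^2.$$
By Pinsker's inequality, candidate $(b,j)$ is pulled fewer than $\tau$ times with $\mathbb Q'$-probability at least $1/2-\sigma$.

By (11), (12) and Markov's inequality, with probability at least $1-4\sigma-16h/d'\ge7/8$ all of the following hold:
$$\langle\tilde u,\phi\rangle\ge\tfrac34,\qquad\|(I-\Pi_b)\tilde u\|\le\tfrac14,\qquad\langle u_{b,l},\Pi_b\phi\rangle\le\tfrac14\quad\text{for all }l\ne j.$$
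On this event, candidate $(b,j)$ has mean at least $2\Delta$ and every other arm of the block has mean at most $\Delta$.

So with probability at least $1/2-\sigma-1/8\ge1/4$, this candidate is best by a margin of $\Delta$ and is pulled fewer than $\tau$ times. It then remains available throughout the block, whose regret is at least $\Delta(L-\tau)\ge\Delta L/2$. The expected regret of block $b$ under $\mathbb Q'$ is therefore at least $\Delta L/8$. Since $\mathbb Q'$ is a mixture over $\phi$ of $S$-sparse instances, one of them satisfies (b). ∎
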